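# Quantum Jamming: The Entropy of the Hard-Wall Perceptron Is Linear in Temperature up to a Logarithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine rigorously the low-temperature entropy of the quantum perceptron with hard walls and zero margin, at a small distance $\varepsilon=2-\alpha$ from jamming. For $N\to\infty$, and up to universal constant factors, the entropy per degree of freedom is $\varepsilon^2T\ln^{2/3}(1/\varepsilon^2T)$ throughout the window $\varepsilon^{-1}\ln^{2/3}(1/\varepsilon)\ll T\ll\varepsilon^{-2}$. The specific heat, averaged over temperatures within a fixed ratio, obeys the same law. This holds both on the exact sphere and with the spherical constraint imposed by a multiplier. In the second case we also find, for $T\ll\varepsilon^{-2}$, the order of the propagator at every Matsubara frequency, and the cage size $1-q\asymp\varepsilon^2\ln^{5/3}(1/\varepsilon)+\varepsilon^3T$. The logarithms come from the entropic repulsion of weakly loaded contacts.

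*Introduction.—* Cold glasses have a specific heat that is nearly linear in $T$ [1]. The usual explanation postulates tunneling two-level systems [2]. Franz, Maimbourg, Parisi and Scardicchio [3] proposed the proximity of jamming as another mechanism. They used the perceptron, a mean-field model of jamming [4], and obtained a linear specific heat from a replica computation with soft walls, expanded in $\hbar$ at fixed $\hbar/T$.

Hard walls admit no such harmonic expansion. Artiaco, Balducci, Parisi and Scardicchio [5] studied them by solving the replica-symmetric equations numerically. They found $1-q\sim\varepsilon^\kappa$ with $\kappa=2.0\pm0.1$, and a self-energy that looks linear in $|\omega|$ at intermediate frequencies. They inferred a law $C_V\sim T^\gamma$ above a cutoff, left $\gamma$ undetermined, and estimated the gap as $1/(1-q)$. Later quantum studies treat other solvable models and the glass transition of hard spheres [6]. The rigorous literature on the Gardner volume [7] and on jamming [8] concerns classical systems.

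In this Letter we prove that $\gamma=1$ for the entropy, with a logarithmic enhancement of exponent $2/3$. We also find the corresponding logarithms in the self-energy and in $1-q$. No replica ansatz or semiclassical approximation is assumed. Complete proofs are in the Supplementary Material.

*Model.—* Set $\hbar=m=1$. Let $A$ be an $M\times N$ matrix with rows $a_j$ and independent $\mathcal N(0,1/N)$ entries, where $M/N\to\alpha=2-\varepsilon$. The Hamiltonian is
$$
\hat H=\tfrac12\hat P^2+\tfrac\mu2\hat X^2\quad\text{on the cone }\{x: Ax>0\},\tag{1}
$$
with Dirichlet boundary conditions. As in the free energy of [5], the multiplier $\mu$ enforces the spherical constraint. For each sample and temperature $T=1/\beta$, it is the unique value for which $\langle\hat X^2\rangle=N$. By the *exact sphere* we mean instead the Dirichlet operator $-\frac12\Delta$ on the part of the sphere $x^2=N$ inside the cone.

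Let $s=S/N$ be the entropy of the Gibbs state per degree of freedom, $u=\langle\hat P^2\rangle/2N$ the internal energy, and $q=|\langle\hat X\rangle|^2/N$ the Edwards–Anderson parameter. The Feynman–Kac formula represents the state by a random $\beta$-periodic path $x(t)$. With $\omega_n=2\pi nT$, the propagator is
$$
G_n=\frac1N\int_0^\beta e^{i\omega_nt}\big(\langle x(t)\cdot x(0)\rangle-Nq\big)\,dt .
$$
This is $\beta$ times the quantity called $G_n$ in [5].

*Methods.—* Let $r(t)$ be the centered periodic Gaussian process with covariance $T\sum_nG_ne^{i\omega_n(t-t')}$. Condition the gap $\phi(t)=h+r(t)$ to be nonnegative at all times. Call its mean $m(h)$, and let $\chi_n(h)$ be its connected propagator, normalized like $G_n$. The symbol $\mathbb E$ applied to a function of $h$ averages over $h\sim\mathcal N(0,q)$.

**Proposition 1.** *Fix $\alpha\in[1,2)$, $\beta$ and $\mu$. Every sequence $N\to\infty$ has a subsequence along which $q$ and all $G_n$ converge in probability to positive numbers satisfying*
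$$
(\omega_n^2+\mu)G_n=1-\alpha+\alpha\,\mathbb E\chi_n/G_n,\qquad \mu qG_0=\alpha\,\mathbb E[(m-h)m].\tag{2}
$$

These are the equations of [3, 5]. We derive them by the cavity method for log-concave measures [7]. Our estimates apply to every limit point, so uniqueness is not needed.

The propagator does not directly give the entropy, because the ground state is far from Gaussian and the thermal effect is a tiny fraction of the zero-point energy. We connect the two through the following inequalities, whose constants do not depend on the dimension.

**Proposition 2.** *Let $\hat H=\frac12\hat P^2+\frac\mu2\hat X^2+V(\hat X)$ on $\mathbb R^N$, with $\mu>0$ and $V\ge0$ convex with Lipschitz gradient. Put $\Lambda(\beta)=\ln\operatorname{Tr}e^{-\beta(\hat H-E_0)}$, where $E_0$ is the lowest level. Then*
$$
\frac{R(\beta)-R(2\beta)}{2\beta}\le\Lambda(\beta)\le2\sum_{j\ge0}8^{-j}\,\mathcal I(2^{-j-7}\beta).\tag{3}
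$$
*Here $R(t)=\langle x(0)\cdot x(t)\rangle$ in the ground state. The quantity $\mathcal I(\ell)$ is the mutual information between the thermal path and its average over a time $\ell$, observed with Gaussian noise of variance $\ell$ per coordinate. The lower bound also holds for (1).*

The upper bound gains convexity by measuring the path, an idea borrowed from stochastic localization [9].

*Results.—* The letters $c,C$ denote positive universal constants, and $a\asymp b$ means $cb\le a\le Cb$. Define
$$
g(z)=\ln^{2/3}(2+1/z),\qquad T_*=g(\varepsilon)/\varepsilon .
$$

**Theorem.** *Fix $0<\varepsilon\le c$ and $0<T\le c\,\varepsilon^{-2}$. The following hold with probability tending to one as $N\to\infty$.*

*(i) The entropy satisfies*
$$
s\asymp\varepsilon^2T\,g(\varepsilon^2T)\qquad\text{if }T\ge CT_* .\tag{4}
$$
*The upper bound holds without the restriction $T\ge CT_*$. Both statements also hold on the exact sphere.*

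*(ii) For each fixed $n$, with the middle term read as zero for $n=0$,*
$$
G_n^{-1}\asymp\varepsilon^{-3}+\frac{|\omega_n|}{\varepsilon^2\,g(\varepsilon^2|\omega_n|)}+\omega_n^2 .\tag{5}
$$

*(iii) $u\asymp\varepsilon^{-2}$ and $1-q\asymp\varepsilon^2\ln^{5/3}(1/\varepsilon)+\varepsilon^3T$.*

Since $C_V=T\,ds/dT$, part (i) gives, for a large universal $K$ and in the same window,
$$
\int_{T/K}^TC_V(T')\,\frac{dT'}{T'}\asymp\varepsilon^2T\,g(\varepsilon^2T).
$$
The window opens at a temperature of order $T_*$, far below $1/(1-q)$. This excludes an activated law $e^{-\Delta/T}$ with $\Delta\sim1/(1-q)$.

By (ii), the self-energy $G_n^{-1}-G_0^{-1}-\omega_n^2$ is of order $|\omega_n|/[\varepsilon^2g(\varepsilon^2|\omega_n|)]$ for $CT_*\le|\omega_n|\le c\varepsilon^{-2}$. The linear dispersion seen in [5] therefore carries a logarithmic correction. So does the exponent $\kappa=2$, by (iii). At $T\asymp\varepsilon^{-2}$, part (iii) returns the classical value $1-q\asymp\varepsilon$.

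The origin of the exponent $2/3$ can be summarized as follows, in units where $u\asymp1$. Near jamming half of the walls are in contact, and (2) reduces to $(\omega G)^2\approx\bar\chi(\omega)$, the susceptibility averaged over contacts. Contact forces have a positive density at zero, and the static susceptibility is minus the derivative of the mean gap with respect to the force. Hence $\bar\chi(\omega)$ is comparable to the gap of a contact carrying a force $\omega$.

If $\omega G\sim\ln^a(1/\omega)$, that gap is a nearly log-correlated field with variance $\ln^{1+a}(1/\omega)$. The wall repels it to the height of its extremes, $\ln^{1+a/2}(1/\omega)$, as for a free field above a wall [10]. Consistency requires $2a=1+a/2$, so $a=2/3$.

*Conclusions.—* Zero-point collisions with hard walls produce a nearly linear entropy in a convex landscape with no barriers to tunnel through. This supports the mechanism of [3] outside the semiclassical regime. It also shows that a purely linear law fails there, because weak contacts are never harmonic.

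We have not determined the amplitudes, nor bounded $C_V$ pointwise in $T$. Negative margins also remain open. There convexity is lost and the classical force density vanishes at zero, so the logarithm may well be absent.

## Supplementary Material

Until the last section $\mu$ is a fixed number. We write $x_n=T\int e^{-i\omega_nt}x(t)\,dt$, $\bar x=x_0$, and $z_\pm=\max(\pm z,0)$. Covariances of Fourier modes include complex conjugation.

### Standard tools

We use four known results.

1. Marginals of log-concave functions are log-concave. A measure with log-concave density relative to a Gaussian measure has covariance at most the Gaussian one. In the Cameron–Martin norm it satisfies the Poincaré inequality, Gaussian concentration, and the transport inequality $W_2^2\le2\,\mathrm{KL}$, all with the Gaussian constants [11].
2. Symmetric convex events are positively correlated under a centered Gaussian measure [12].
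3. The expected supremum of a centered Gaussian process is at most $C\int\sqrt{\ln\mathcal N(d)}\,\mathrm dd$, where $\mathcal N(d)$ is its covering number (Dudley). It is at least $cd\sqrt{\ln k}$ if there are $k$ points at mutual $L^2$ distance at least $d$ (Sudakov) [13].
4. With probability tending to one, $\|A\|\le3$ and $|A^{\mathsf T}f|\ge\varepsilon|f|/8$ for all $f\ge0$. This is Gordon's bound [14], because $1-\sqrt{\alpha/2}\ge\varepsilon/4$.

Call the last event $\mathcal G$. On it, convex duality gives for each $v\in\mathbb R^M$ a vector $w$ with
$$
Aw\ge v,\qquad |w|\le8|v|/\varepsilon .\tag{S1}
$$

The cone is invariant under dilations. Therefore the state (1) depends only on $\beta\sqrt\mu$ up to a change of units, and
$$
U:=\langle\hat H\rangle/N=\langle\hat P^2\rangle/N=\mu\Big(q+T\sum_nG_n\Big).
$$

Let $p_i$ be the Gibbs weights. For a unit vector $e$, give the weight $(p_i-p_l)(E_l-E_i)|\langle i|e\cdot\hat X|l\rangle|^2$ to the frequency $\nu=|E_l-E_i|$. By the $f$-sum rule this defines a probability measure, and its mean is at most $2\langle(e\cdot\hat P)^2\rangle$. Averaging over a basis gives
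$$
G_n=\int\frac{\rho(d\nu)}{\omega_n^2+\nu^2}\quad(n\ne0),\qquad G_0\ge\int\frac{\rho(d\nu)}{\nu^2},\qquad\int\nu\,\rho(d\nu)\le2U,\tag{S2}
$$
with $\rho$ a probability measure. By tightness, (S2) passes to limit points. It implies that $G_n$ decreases and $\omega_n^2G_n$ increases with $|n|$. With Jensen's inequality and Tool 1, it also gives
$$
G_n^{-1}\ge G_0^{-1}+\omega_n^2\ge\mu+\omega_n^2,\qquad1-\omega_n^2G_n\le U/|\omega_n| .\tag{S3}
$$

### Approximation by soft walls

In this section and the next, constants may depend on the fixed parameters. Replace each wall by the potential $v(a_j\cdot x)$, with $v(z)=kz_-^2/2$. Let $\mathsf P_k$ and $Z_k$ be the resulting path measure and partition function. Thus $\mathsf P_0$ is Gaussian. If $\mathcal K$ is the set of paths staying in the cone, the hard-wall measure is $\mathsf P=\mathsf P_k(\cdot\mid\mathcal K)$ for every $k$.

**Lemma 1.** *On $\mathcal G$ we have $0\le\ln(Z_k/Z)\le\ln2+\eta_kN$, where $\eta_k\to0$ does not depend on $N$. Consequently the soft-wall values of $q$, $G_n$ and $\sum_nG_n$ approach the hard-wall values when $N\to\infty$ and then $k\to\infty$.*

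*Proof.* Put $d_j=\max_t(a_j\cdot x(t))_-$ and
$$
\mathcal K_{\eta,B}=\Big\{\sum_jd_j^2\le\eta^4N,\ |\bar x|\le B\sqrt N\Big\}.
$$
On this set the integers $n_j=\lfloor d_j/\eta\rfloor$ satisfy $\sum n_j\le\sum n_j^2\le\eta^2N$. There are at most $\binom{M+\lfloor\eta^2N\rfloor}{M}$ such integer vectors.

For each of them, (S1) gives $w$ with $a_j\cdot w\ge\eta(n_j+1)$ and $|w|\le C\eta(1+\eta)\sqrt N$. The constant shift $w$ moves the corresponding paths into $\mathcal K$. It multiplies their Gaussian weight by $e^{-\beta\mu(w\cdot\bar x+|w|^2/2)}$. Hence
$$
\mathsf P_0(\mathcal K_{\eta,B})\le e^{N\theta(\eta,B)}\,\mathsf P_0(\mathcal K),
$$
where $\theta$ is finite and tends to zero as $\eta\to0$.

Taking $\eta$ and $B$ large shows that $Z_k\ge Z\ge e^{-CN}Z_0$. Now $\ln(Z_0/Z_k)$ is the sum of $\mathrm{KL}(\mathsf P_k\|\mathsf P_0)$ and the mean wall action. Therefore, uniformly in $k$,
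$$
\Big\langle\int|x|^2\Big\rangle\le CN,\qquad\sum_j\Big\langle\int(a_j\cdot x)_-^2\Big\rangle\le CN/k .
$$

If $o_j(\tau)$ is the modulus of continuity of $a_j\cdot x$, then $d_j^2\le2o_j(\tau)^2+2\tau^{-1}\int(a_j\cdot x)_-^2$. The increments of $a_j\cdot x$ are centered and sub-Gaussian with variance parameter at most $9|t-t'|$. So $\langle o_j(\tau)^2\rangle\to0$ uniformly as $\tau\to0$.

For a fixed large $B$ and any $\eta$, it follows that $\mathsf P_k(\mathcal K_{\eta,B})\ge1/2$ when $k$ is large. This gives $Z_k\le2e^{N\theta}Z$. Finally $\mathrm{KL}(\mathsf P\|\mathsf P_k)=\ln(Z_k/Z)$, and the transport inequality gives the last assertion. ∎

### Derivation of the self-consistency equations

We derive (2) together with an inequality needed for the entropy. Fix $k$, and observe $y=\bar x+\xi/(\lambda\sqrt\beta)$ with $\xi$ standard Gaussian. Conditioning on $y$ adds $\frac12\beta\lambda^2|\bar x-y|^2$ to the action, which stays convex and invariant under time translations. Let $G_n^\lambda$ be the connected propagator of this posterior. The case $\lambda=0$ means no observation.

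*Concentration.* The derivative of $G_n^\lambda$ or $q$ with respect to a parameter is minus the covariance of an observable $O$ with the derivative of the action. Here $O=\beta|x_n-\langle x_n\rangle_y|^2/N$ or $O=2\langle\bar x\rangle\cdot\bar x/N$. Its gradient in $x$ has mean square at most $C(1+q)/N$. The Poincaré inequality bounds the covariance by the product of the two gradient norms.

Along a unit direction in $y$, the derivative of the action has bounded gradient. Thus $G_n^\lambda$ is $CN^{-1/2}$-Lipschitz in $y$, and the law of $y$ is strongly log-concave.

Along a unit Hilbert–Schmidt direction in $A$, that gradient is at most $2k\|A\|\|x\|_{L^2}$. Jensen's inequality for $Z_k/Z_0$ and the transport inequality give $\langle\|x\|_{L^2}^2\rangle\le CN(1+\|A\|^2)$. The dependence of the law of $y$ on $A$ adds one more covariance of the same kind, with $O$ replaced by the $CN^{-1/2}$-Lipschitz function $\mathbb E[G_n^\lambda\mid x]$. So $q$ and the $y$-average of $G_n^\lambda$ have $A$-gradients bounded by a polynomial in $\|A\|$.

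The entries of $A$ have variance $1/N$. Hence $q$ and $G_n^\lambda$ have variance $O(1/N)$. Pass to a subsequence on which they converge for all $n$, integer $k$ and rational $\lambda$. The limits of $G_n^\lambda$ are positive, by the Cramér–Rao bound $G_n^\lambda\ge(\omega_n^2+\mu+\lambda^2+k\|A\|^2)^{-1}$.

*Removing one wall.* Primes denote the system without the last wall. Put $\mathcal V=\int v(a_M\cdot x)\,dt$. The law of $(A,y)$ has density at most $e^{\langle\mathcal V\rangle'}$ relative to the primed law, and this bound is a tight function of $A$. Convergence in probability therefore transfers from the primed law to the full one. The two posteriors are at squared $W_2$ distance at most $C\langle\mathcal V\rangle'_y$, so the order parameters have the same limits.

Take two independent samples $\delta x^1,\delta x^2$ of the centered primed posterior. As a function of $a_M$, the pair $(a_M\cdot\delta x^1,a_M\cdot\delta x^2)$ is Gaussian with covariance $\delta x^b(t)\cdot\delta x^{b'}(t')/N$. By the Poincaré inequality and stationarity, the Fourier coefficients of this covariance converge to $\delta_{bb'}\delta_{nn'}TG_n^\lambda$. High modes are uniformly small because $G_n^\lambda\le\omega_n^{-2}$.

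Let $r^\lambda$ be the Gaussian process with propagator $G^\lambda$. Computing the first two moments now gives $\langle f(a_M\cdot\delta x)\rangle'_y\to\mathbb Ef(r^\lambda)$ in probability, for every bounded Lipschitz $f$ on $L^2$. Sub-Gaussian tails extend this to continuous $f$ of polynomial growth. Restoring the wall, $a_M\cdot x$ is asymptotically distributed as $\phi=h+r^\lambda$ with weight $e^{-\int v(\phi)}$. Here $h=a_M\cdot\langle\bar x\rangle'_y$ is tight, and for $\lambda=0$ it is asymptotically $\mathcal N(0,q)$.

*Integration by parts.* In the full system and in the single-wall problem, respectively,
$$
1=(\omega_n^2+\mu+\lambda^2\delta_{n0})G_n^\lambda+\frac\beta N\sum_j\operatorname{Cov}_y\big(v'(a_j\cdot x)_n,\,a_j\cdot x_n\big),
$$
$$
\beta\operatorname{Cov}\big(v'(\phi)_n,\phi_n\big)=1-\chi_n^\lambda/G_n^\lambda .
$$
Each $\beta\operatorname{Cov}_y$ is bounded by $k|a_j|^2/\mu$, so we may average and pass to the limit. For $\lambda=0$ this gives the first equation in (2).

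For the second, take the scalar product of $\mu\langle\bar x\rangle=-\sum_ja_j\langle v'(a_j\cdot x)\rangle$ with $\langle\bar x\rangle/N$, and use $-\langle v'(\phi)\rangle=(m-h)/G_0$. The terms are uniformly integrable by the $W_2$ bound above.

Write $\Gamma_\lambda=G_0^\lambda$. We have $\chi_0^\lambda\le\Gamma_\lambda$ by Tool 1. By the law of total variance, the $y$-average of $\chi_0^\lambda$ is at most $\chi_0$, and $\Gamma_\lambda$ decreases with $\lambda$. Therefore
$$
\lambda^2\Gamma_\lambda\le1-\alpha+\alpha\,\mathbb E\min(1,\chi_0/\Gamma_\lambda),\qquad\Gamma_\lambda\le G_0 .\tag{S4}
$$
The spectral representation of $a_M\cdot\hat X$ shows that $\chi_n(h)$ decreases with $|n|$.

*Hard walls.* Let $k\to\infty$ along a subsequence on which all parameters converge. By Lemma 1, the limits of $q$ and $G_n$ are those of the hard-wall model, and $G_n>0$ by (S2). The Gaussian processes converge in law in the uniform norm, since their increments have variance at most $|t-t'|$. The minimum of $r$ has no atoms. So the soft weights converge to the hard constraint, and $m$ and $\chi_n$ converge.

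The bounds $0\le\chi_n\le G_n$ and $0\le m'=\chi_0/G_0\le1$ justify passing to the limit in (2), and in (S4) when $\Gamma_\lambda>0$. Finally, $q=0$ would force $m(0)=0$, which is false. This proves Proposition 1. ∎

### The single-wall problem

From now on constants are universal. Let $\|f\|^2=\beta\sum_n|f_n|^2/G_n\ge\int\dot f^2$ be the Cameron–Martin norm of $r$. For a force profile $\varphi(t)$, let $\langle\cdot\rangle_\varphi$ refer to the centered process, weighted by $e^{-\int\varphi\phi}$ and conditioned on $\phi\ge0$.

A constant force corresponds to $h=-G_0\varphi$. We write $m[\varphi]$ and $\chi_n[\varphi]$ for the values at this $h$, so that $\chi_0[\varphi]=-\partial_\varphi m[\varphi]$.

**Lemma 2.** *(a) The field is ferromagnetic. It increases stochastically when forces decrease, when prescribed boundary values increase, or when the wall is imposed at more times.*

*(b) $\operatorname{Cov}_\varphi(\phi(t),\phi(t'))$ is nonnegative and decreases with $\varphi$.*

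*(c) For constant forces, $1-\chi_n/G_n\le1-\chi_0/G_0$.*

These are inequalities of FKG and GHS type [15].

*Proof.* The reciprocal of a Stieltjes function is a complete Bernstein function [16, Thm. 7.3]. By (S2), for $n\ne0$,
$$
G_n^{-1}=b_0+\omega_n^2+\int\frac{\omega_n^2}{\omega_n^2+\nu^2}\,\tau(d\nu),\qquad b_0\ge G_0^{-1},\quad\tau\ge0 .
$$
Since $\omega^2/(\omega^2+\nu^2)=\frac\nu2\int_{\mathbb R}(1-\cos\omega t)e^{-\nu|t|}dt$, it follows that
$$
\|f\|^2=\int(\dot f^2+f^2/G_0)+\iint K(t-t')\,(f(t)-f(t'))^2,\qquad K\ge0 .
$$
Replacing $f$ by $|f|$ does not increase this norm. Hence the inverse covariance $Q$ of $r$ on any finite grid has nonpositive off-diagonal entries. The FKG inequality gives (a).

On the grid, approximate the wall by $v(z)=e^{-kz}$, so that $v''\ge0\ge v'''$. Run the Langevin dynamics with drift $-Q\phi-v'(\phi)-\varphi$. The responses $D_i=-\partial\phi/\partial\varphi_i$ and $D_{ij}=\partial^2\phi/\partial\varphi_i\partial\varphi_j$ start from zero and obey
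$$
\dot D_i=-(Q+v'')D_i+e_i,\qquad\dot D_{ij}=-(Q+v'')D_{ij}-v'''D_iD_j ,
$$
with products taken coordinatewise. Both stay nonnegative. In the long-time limit this proves (b).

On a uniform grid, $\mathrm{Id}-Q\operatorname{Cov}(\phi,\phi)=\operatorname{Cov}(v'(\phi),\phi)$ is a circulant matrix, and its entries are nonnegative by FKG. Its largest Fourier coefficient is the one at zero, which proves (c). Now let $k\to\infty$ and refine the grid. ∎

Define $\mathcal H(\ell)=\mathbb E\operatorname{osc}_{[0,\ell]}r$, where $\operatorname{osc}=\max-\min$. By (S3), the increments of $r$ have variance at most $|t-t'|$, so $\mathcal H(\ell)\le C\sqrt\ell$. Put
$$
\zeta(h)=m(h)-h_+,\qquad b^2=\max(TG_0,\sqrt{G_0}).
$$
The function $\zeta$ is nonnegative. It increases for $h<0$ and decreases for $h>0$, since $0\le m'\le1$.

**Lemma 3.** *For $\varphi>0$ and $0<\ell\le\beta$,*
$$
m[\varphi]\le C\Big(\mathcal H(\ell)+\frac1{\varphi\ell}\Big),\qquad m(0)\le C\big(\mathcal H(\ell)+\sqrt{G_0/\ell}\big).\tag{S5}
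$$
*Moreover $\zeta\le Cb$ everywhere, and $\zeta(h)\le Cb\,e^{-ch^2/b^2}$ for $h\ge0$.*

*Proof.* Let $Y=\max_t(\bar r-r(t))$, which is independent of $\bar r$. The constraint reads $\bar\phi\ge Y$. Dropping the decreasing factor $e^{-\beta\bar\phi^2/2G_0}$ can only raise the mean of $\bar\phi$. Integrating over $\bar\phi$, we get for every $D>0$
$$
m[\varphi]\le\frac T\varphi+\frac{\mathbb E\,Ye^{-\beta\varphi Y}}{\mathbb E\,e^{-\beta\varphi Y}}
\le\frac T\varphi\big(1-\ln\mathbb Ee^{-\beta\varphi Y}\big)
\le D+\frac T\varphi\big(1-\ln\mathbb P(Y\le D)\big).
$$

Divide the circle into $2^J$ equal blocks with length in $(\ell/2,\ell]$. Require the oscillation on each block to be at most $2\mathcal H(\ell)$, which has probability at least $1/2$. Require also that the increment across each dyadic union of $2^i$ blocks be at most $2^{-i}\mathcal H(\ell)$ in absolute value. Its standard deviation is at most $C2^i\mathcal H(\ell)$, so this has probability at least $c4^{-i}$.

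By Tool 2, all the requirements hold together with probability at least $e^{-C2^J}$. They imply $Y\le C\mathcal H(\ell)$, by binary expansion of the block index. This proves the first bound. The second follows by optimizing $m(0)\le m[\varphi]+G_0\varphi$.

Now take $\ell=\min(\beta,\sqrt{G_0})$. Then $G_0/\ell=b^2\ge\ell$, so $\zeta\le m(0)\le Cb$. By (S3), $\operatorname{Var}r(t)\le2b^2$. Let $\Phi(h)=-T\ln\mathbb P(h+r\ge0)$. Tool 2 and Gaussian concentration give, for $h\ge Cb$,
$$
G_0\Phi(h)\le-2b^2\ln\mathbb P\big(\sup_{[0,\ell]}|r|\le h\big)\le Cb^2e^{-ch^2/b^2}.
$$
For $h>0$, the function $\zeta=-G_0\Phi'$ is decreasing. Hence $\zeta(2h)\le G_0\Phi(h)/h$, which completes the proof. ∎

### The jamming scale

In this section and the next, choose units in which $U=1$. Assume that $T$ and $\varepsilon$ are below a small universal constant. The force $\varphi=-h/G_0$ is centered Gaussian, with standard deviation $F=\sqrt q/G_0$.

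**Lemma 4.** *We have $\sqrt q\asymp G_0\asymp1/\varepsilon$, $\mu\asymp\varepsilon^2$ and $F\asymp1$. Moreover $\bar\chi_n:=\mathbb E[\chi_n\mathbf 1_{h<0}]\ge c$ for $|\omega_n|\le1$.*

*Proof.* Use $q\,\mathbb Em'=\mathbb E[hm]$ in the $n=0$ case of the first equation in (2), and compare with the second. This gives $q=\alpha\,\mathbb E(m-h)^2$. With $W=\mathbb E[h_-\zeta]$, we obtain
$$
\tfrac12\varepsilon q=\alpha(2W+\mathbb E\zeta^2),\qquad\mu qG_0=\alpha\big(W+\mathbb E[h_+\zeta]+\mathbb E\zeta^2\big)\ge\tfrac14\varepsilon q .\tag{S6}
$$

Choose $\omega_l\in[100,101]$. By (2) and (S3), $\mathbb E[1-\chi_l/G_l]\le1/100$ and $G_l\ge c$. So $\chi_l\ge G_l/2$ with probability at least $0.98$. Monotonicity in $n$ gives the claim about $\bar\chi_n$.

On the same event, $\operatorname{Var}\phi(t)=T\sum_n\chi_n\ge c$. A nonnegative log-concave variable has variance at most its squared mean, so $m\ge c$ there. Since $m$ is increasing, $m(h)\ge c$ for all $h\ge-\sqrt q$. Thus $W\ge c\sqrt q$, and (S6) yields $\sqrt q\ge c/\varepsilon$.

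It follows that $\mu\le1/q\le C\varepsilon^2$. By (S3), $\mu T\sum_nG_n\le T+\sqrt\mu\le1/2$, so $\mu q\ge1/2$. Using (S6) again,
$$
c\sqrt q\le\varepsilon q/4\le G_0\le1/\mu\le2q .
$$
In particular $F\le C$.

For the lower bound on $F$, Lemma 3 gives $\mathbb E[h_+\zeta]+\mathbb E[\zeta^2\mathbf 1_{h>0}]\le Cb^3/\sqrt q$. Splitting according to whether $\zeta\le h_-$ gives $\mathbb E[\zeta^2\mathbf 1_{h<0}]\le W+Cb^3/\sqrt q$. Taking $\ell=\min(\beta,\varphi^{-2/3})$ in (S5) gives $W/G_0\le C(F^{2/3}+T)$. Therefore
$$
\tfrac12\le\mu q\le C\Big(F^{2/3}+T+\frac{b^3}{G_0\sqrt q}\Big)\le C(F^{2/3}+T+\varepsilon),
$$
and $F\ge c$. Finally $\varepsilon q/4\le G_0\le C\sqrt q$ gives $\sqrt q\le C/\varepsilon$. ∎

### The exponent $2/3$

**Lemma 5.** *For $n\ne0$, $\ell\le\beta$ and $\lambda>0$,*
$$
|\omega_n|G_n\le Cg(|\omega_n|),\qquad\mathcal H(\ell)\le Cg(1/\ell)^2,\qquad\lambda\Gamma_\lambda\le C\big(g(T)+(T/\lambda)^{1/3}\big).
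$$

*Proof.* Let $(\omega,\Gamma)$ be either $(\lambda,\Gamma_\lambda)$ or $(|\omega_n|,G_n)$. Both pairs satisfy (S4), the second because $\chi_n\le\min(G_n,\chi_0)$.

Bound the minimum in (S4) by $1$ for forces below $\varphi$, and by $\chi_0/\Gamma$ for larger forces. The force density is bounded, and $\int_\varphi^\infty\chi_0\le m[\varphi]$. Hence
$$
\omega^2\Gamma\le\varepsilon/2+C\varphi+Cm[\varphi]/\Gamma .
$$
Multiply by $\Gamma\le C/\varepsilon$, insert (S5), and optimize over $\varphi$:
$$
(\omega\Gamma)^2\le C\big(1+\mathcal H(\ell)+\sqrt{\Gamma/\ell}\big),\qquad\ell\le\beta .\tag{S7}
$$
The choice $\ell=1/|\omega_n|$ gives $(\omega_nG_n)^2\le C(1+\mathcal H(1/|\omega_n|))$.

For $2\le\ell\le\beta$, let $a=1+\max\{\omega_nG_n:1/\ell\le\omega_n\le1\}$, with an empty maximum read as zero. The increments of $r$ over times at most $\ell$ have variance at most
$$
T\sum_nG_n\min(4,\omega_n^2\ell^2)\le Ca\ln\ell .
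$$
Here we used the monotonicity of $\omega_n^2G_n$ below frequency $1/\ell$, and $G_n\le\omega_n^{-2}$ above frequency $1$.

The covering number of $[0,\ell]$ at distance $d$ is at most $1+\ell/d^2$. Dudley's bound gives $\mathcal H(\ell)\le C\sqrt a\ln\ell$. Thus $a^2\le C\sqrt a\ln\ell$, that is, $a\le C\ln^{2/3}\ell$. This proves the first two claims, the cases $|\omega_n|>1/2$ and $\ell<2$ being immediate. The third is (S7) with $\ell=\beta$. ∎

The matching lower bound rests on entropic repulsion.

**Lemma 6.** *Let $\omega=\omega_n>0$ be below a small universal constant, and put $\ell=\omega^{-1/2}$. Suppose that $\omega_lG_l\ge a\ge1/\ln\ell$ for all $\omega_l\in[\ell^{-1},\ell^{-1/16}]$. Then $\bar\chi_n\ge c\sqrt a\ln\ell$.*

*Proof.* Let $\mathcal J=[0,\ell]$, and let $\mathcal J'$ be its middle half.

*From susceptibility to height.* Let the profile $\varphi_\theta$ equal $\theta$ on $\mathcal J$ and $1$ elsewhere, where $\omega\le\theta\le1$. By Lemma 2(b), replacing $\varphi_\theta$ by the constant force $\theta$ increases covariances. Parseval's identity and the monotonicity of $\chi_l$ then give
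$$
-\partial_\theta\Big\langle\int_{\mathcal J}\phi\Big\rangle_{\varphi_\theta}=\operatorname{Var}_{\varphi_\theta}\int_{\mathcal J}\phi\le\ell\,\big(\chi_n[\theta]+\omega\ell\,\chi_0[\theta]\big).
$$
By (S5) and Lemma 5, both $m[1]$ and $\omega\ell\,m[\omega]$ are bounded. The force density is bounded below on $[0,1]$. Integrating over $\theta$, we obtain
$$
C\bar\chi_n\ge\frac1\ell\Big\langle\int_{\mathcal J'}\phi\Big\rangle_{\varphi_\omega}-C .\tag{S8}
$$

By Lemma 2(a), the right side decreases if we set $\phi=0$ outside $\mathcal J$ and keep the wall only on $\mathcal J'$. The field then becomes $r^{\mathcal J}+w$, conditioned on $\mathcal E=\{r^{\mathcal J}+w\ge0\text{ on }\mathcal J'\}$. Here $r^{\mathcal J}$ is $r$ conditioned to vanish outside $\mathcal J$. Its Cameron–Martin space consists of the finite-norm functions supported in $\mathcal J$. The shift $w$ is produced by the force $\omega$, and $\|w\|\le\omega\ell^{3/2}\le1$.

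*Extremes of the free field.* The hypothesis and the monotonicity of $G_l$ and $\omega_l^2G_l$ imply, for all $l$,
$$
G_l^{-1}\le\frac Ca\big(\ell^{-1}+|\omega_l|+\ell^{1/16}\omega_l^2\big).\tag{S9}
$$
Let $f(t)$ be the sum of the tents $(1-2^{-i}|t|)_+$ over $\ell^{1/16}\le2^i\le\ell^{1/8}$. Then $f(0)\asymp\ln\ell$. Its Fourier transform at frequency $\nu$ is at most $C\min(\ell^{1/8},|\nu|^{-1},\ell^{-1/16}\nu^{-2})$. So (S9) gives $\|f\|^2\le Ca^{-1}\ln\ell$.

Testing with translates of $f$, we find for $t,t'\in\mathcal J'$ at distance at least $\ell^{1/8}$
$$
\operatorname{Var}\big(r^{\mathcal J}(t)-r^{\mathcal J}(t')\big)\ge f(0)^2/\|f\|^2\ge ca\ln\ell .
$$
Pack $\mathcal J'$ with disjoint blocks $B$ of length $\ell^{1/4}$, and define
$$
\Theta(\phi)=\ell^{-3/4}\sum_B\big(\operatorname{avg}_B\phi-\min_B\phi\big).
$$
Sudakov's bound in each block gives $\mathbb E\Theta(r^{\mathcal J})\ge c\sqrt a\ln\ell$. The function $\Theta$ is $\ell^{-1/4}$-Lipschitz in the Cameron–Martin norm. If $\phi\ge0$ on $\mathcal J'$, then $\Theta(\phi)\le\ell^{-1}\int_{\mathcal J'}\phi$.

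*Cost of the wall.* By Jensen's inequality, $\mathbb E\sup|r^{\mathcal J}|\le\mathcal H(\ell)$. Put $D=2\mathcal H(\ell)\le C\ln^{4/3}\ell$. Let $f_0$ be the trapezoid equal to $1$ on $\mathcal J'$ and $0$ outside $\mathcal J$. By (S9), $\|f_0\|^2\le C/a$. The Cameron–Martin formula for a symmetric set gives
$$
\mathbb P(\mathcal E)\ge\mathbb P\big(\sup|r^{\mathcal J}+w-Df_0|\le D\big)\ge\tfrac12e^{-\|w-Df_0\|^2/2}\ge e^{-C\ln^4\ell}.
$$
Gaussian concentration now yields
$$
\mathbb E[\Theta(r^{\mathcal J}+w)\mid\mathcal E]\ge c\sqrt a\ln\ell-C\ell^{-1/4}\ln^2\ell .
$$
Insert this in (S8). The error terms are absorbed because $\sqrt a\ln\ell\ge\sqrt{\ln\ell}$ is large. ∎

**Lemma 7.** *For all $n$, $G_n^{-1}\asymp\varepsilon+|\omega_n|/g(|\omega_n|)+\omega_n^2$. Moreover $T\sum_nG_n\asymp\ln^{5/3}(1/\varepsilon)+T/\varepsilon$.*

*Proof.* The lower bound on $G_n^{-1}$ follows from (S3) and Lemmas 4 and 5. For the upper bound, rewrite (2) as
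$$
\alpha\bar\chi_n/G_n=(\omega_n^2+\mu)G_n-\varepsilon/2+\alpha\,\mathbb E[(1-\chi_n/G_n)\mathbf 1_{h>0}].
$$
By Lemma 2(c), the expectation is at most $\mathbb E[-\zeta'\mathbf 1_{h>0}]\le C\varepsilon\,m(0)$. By (S5) with $\ell=\min(\beta,1/\varepsilon)$, this is at most $C(\varepsilon g(\varepsilon)^2+\sqrt{\varepsilon T})$.

For $\varepsilon g(\varepsilon)\le\omega_n\le1$, the whole right side is therefore at most $C\omega_ng(\omega_n)$, by Lemma 5. In this range
$$
\omega_nG_n\ge c\,\bar\chi_n/g(\omega_n)\ge c/g(\omega_n).\tag{S10}
$$

Let $\vartheta$ be the minimum of $\omega_nG_n/g(\omega_n)$ over this finite range, attained at $\omega=\omega_n$. If $\omega$ exceeds a universal constant, (S10) gives $\vartheta\ge c$. Otherwise (S10) verifies the hypothesis of Lemma 6, with $a$ the minimum of $\omega_lG_l$ over $[\omega^{1/2},\omega^{1/32}]$. By the definition of $\vartheta$, we also have $a\ge c\vartheta g(\omega)$. Since $\ln\ell\asymp g(\omega)^{3/2}$, Lemma 6 and (S10) give
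$$
\vartheta g(\omega)\ge c\sqrt{\vartheta g(\omega)}\;g(\omega)^{1/2}.
$$
So again $\vartheta\ge c$.

For $0<\omega_n<\varepsilon g(\varepsilon)$, there is a Matsubara frequency in $[\varepsilon g(\varepsilon),2\varepsilon g(\varepsilon)]$, and monotonicity gives $G_n\ge c/\varepsilon$. For $\omega_n\ge1$, use (S3) and monotonicity. The case $n=0$ is Lemma 4.

Summing the upper bound on $G_n$ gives $T\sum_nG_n\le C(T/\varepsilon+\ln^{5/3}(1/\varepsilon))$. For the converse, use the frequencies in $[\sqrt\varepsilon,1]$ and the zero mode if $T\le\sqrt\varepsilon$, and the zero mode alone otherwise. ∎

### Proof of the entropy inequalities

We prove Proposition 2. Let $K_t$ be the kernel of $e^{-t\hat H}$, which is log-concave by Tool 1. Write $I$ for mutual information.

*Lower bound.* Consider the stationary ground-state process, and put $t=\beta/2$. Let $p$ be the joint density of $(x(0),x(t))$ relative to the product of its marginals. Then $\mathbb Ep=e^{\Lambda(\beta)}$ under the joint law. Jensen's inequality and the Markov property give
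$$
\Lambda(\beta)\ge I(x(0);x(t))\ge I(x(0);x(t)\mid x(-t)).
$$
Given $x(-t)$, the law of $x(t)$ is log-concave relative to a Gaussian of variance $2t$. By the transport inequality, the last quantity is at least
$$
\frac1{4t}\,\mathbb E\Big|\mathbb E[x(t)\mid x(0)]-\mathbb E[x(t)\mid x(-t)]\Big|^2=\frac{R(2t)-R(4t)}{4t}.
$$
This argument also applies to hard walls.

*Upper bound.* Now use the thermal path. The kernel $\psi=K_{\beta/2}/\sqrt Z$ has operator norm $e^{-\Lambda/2}$, and $\psi^2$ is the density of $(x(0),x(\beta/2))$. If $\pi$ is its marginal, Jensen's inequality gives
$$
e^{-\Lambda/2}\ge\langle\sqrt\pi,\psi\sqrt\pi\rangle\ge e^{-I(x(0);x(\beta/2))/2}.
$$

The pair $Y_t=(x(-t),x(t))$, for $0\le t<\beta/2$, is a Markov diffusion. Its drift $\nabla\ln K_{\beta-2t}$ is the gradient of a concave function. Put $\Psi(t)=I(x(0);Y_t)$. By data processing, $\Lambda\le\Psi(\beta/4)$.

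Start two copies of the diffusion at time $t$, at distance $d$, with the same noise. Add to one of them a drift of size $d/(t'-t)$ toward the other, until they meet. By concavity they meet by time $t'$. Girsanov's theorem and the convexity of relative entropy give the log-Harnack inequality [17]
$$
\mathrm{KL}(\pi_1P\,\|\,\pi_2P)\le\frac{W_2(\pi_1,\pi_2)^2}{2(t'-t)},\tag{S11}
$$
where $P$ is the transition kernel from $t$ to $t'$. In particular $\Psi(t)\le C_N/t$.

Given $\tau\le\beta/4$, put $\ell=\tau/32$ and $t=\tau/2+\ell$. Let $y$ consist of the averages of $x$ over $B=[t-\ell,t]$ and over $-B$, each with independent Gaussian noise of variance $\ell$. Then $I(x(0);y)\le2\mathcal I(\ell)$. Every function $f$ satisfies
$$
\int_B|\dot f|^2+\frac{|\operatorname{avg}_Bf|^2}\ell\ge\frac{3|f(t)|^2}{4\ell}.
$$
So, given $y$, the law of $Y_t$ is log-concave relative to a Gaussian of variance $4\ell/3$.

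The evolution from $t$ to $\tau$ does not depend on $y$. Combining (S11) with the transport inequality gives
$$
I(x(0);Y_\tau\mid y)\le\frac{4\ell}{3(\tau-t)}\,I(x(0);Y_t\mid y)\le\frac18\,\Psi(\tau/2).
$$
In the last step, $(Y_t,y)$ depends only on independent noise and on the path outside $(-\tau/2,\tau/2)$. Hence
$$
\Psi(\tau)\le2\mathcal I(\tau/32)+\tfrac18\Psi(\tau/2).
$$
Iterating from $\tau=\beta/4$ proves (3), since $8^{-j}\Psi(2^{-j}\tau)\to0$. ∎

### Proof of the Theorem

It suffices to prove the bounds along a further subsequence of every sequence $N\to\infty$. We first keep $\mu$ fixed and set $\Omega=\sqrt\mu/\varepsilon$.

Lemma 4 says that $U\asymp\Omega$ whenever $T\le cU$. This condition holds at sufficiently low temperature, because $U\ge\sqrt\mu/2$. Since $U$ increases with $T$, it then holds for all $T\le c\Omega$. So Lemmas 4–7 apply in this whole range, in units $\Omega=1$, which we now use.

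*Upper bound on the entropy.* Consider soft walls. Split the noisy block average into the sum of a noisy $\bar x$ and a noisy $\operatorname{avg}_Bx-\bar x$, each with noise variance $\ell/2$. For a Gaussian channel, the derivative of the information with respect to the signal-to-noise ratio is half the mean square error [18]. Applying this to the first term, and the second-moment bound to the other, gives
$$
\frac{\mathcal I(\ell)}N\le\int_0^{\sqrt{2T/\ell}}\lambda\,\Gamma_\lambda\,d\lambda+\frac T\ell\sum_{n\ne0}G_n\min\Big(1,\frac4{\omega_n^2\ell^2}\Big).
$$
At finite $N$, $\Gamma_\lambda$ is averaged over the observation. Let $N\to\infty$ and then $k\to\infty$. By Lemma 5, for $\ell\le\beta/2$ the right side is at most $Cg(T)\ell^{-1}\ln(\beta/\ell)$.

The bounds $\Gamma_\lambda\le1/\mu$ and $G_n\le\omega_n^{-2}$ allow dominated convergence in (3). The soft-wall value $\Lambda_k$ therefore satisfies $\Lambda_k(\beta)/N\le CTg(T)+o(1)$. Convexity of $\ln Z$ and Lemma 1 give, for hard walls,
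$$
S(2\beta)\le2\ln Z(\beta)-\ln Z(2\beta)\le2\Lambda_k(\beta)+o(N).
$$
Hence $s\le CTg(T)$ for $T\le c$.

*Lower bound on the entropy.* We need the ground-state correlation $R$. We first show that its thermal analogue $R_{\beta'}$ satisfies $|R_{\beta'}(t)-R(t)|/N\to0$ as $\beta'\to\infty$, uniformly in $N$ on $\mathcal G$.

Given their values at times $\pm\beta'/2$, the two path measures coincide in between. For soft walls this bridge has drift $\nabla\ln K_t(\cdot,x')$, whose Jacobian is at most $-\sqrt\mu$ by comparison with the harmonic oscillator. Synchronous coupling shows that the effect of changing the initial point decays at rate $\sqrt\mu$. Time reversal handles the final point. The endpoints have second moments of order $N$, uniformly in large $\beta'$. Letting $k\to\infty$ at fixed $N$ proves the claim.

Now take $\beta'\ge6\beta$ large, and let $\rho$ be the limiting spectral measure at inverse temperature $\beta'$. By (S2) and Lemma 5, $\rho[0,\nu]\le C\nu g(\nu)$ for $\nu\ge2\pi/\beta'$. A dyadic decomposition gives, for $K\ge1$ and a Matsubara frequency $\omega_n\in[\varepsilon g(\varepsilon),1]$,
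$$
c\,\omega_ng(\omega_n)\le\omega_n^2G_n\le\rho[0,K\omega_n]+C\omega_ng(\omega_n)/K .
$$
The first inequality is Lemma 7. Choosing $K$ large, we conclude that $\rho[0,T]\ge cTg(T)$ for $C\varepsilon g(\varepsilon)\le T\le c$. Furthermore, in the limit $N\to\infty$,
$$
\frac{R_{\beta'}(\beta)-R_{\beta'}(2\beta)}N=\int\rho(d\nu)\,\frac{\sinh(\nu\beta/2)\,\sinh(\nu(\beta'-3\beta)/2)}{\nu\sinh(\nu\beta'/2)}\ge c\beta\,\rho[0,T].
$$
By (3), $S\ge\Lambda(\beta)\ge cNTg(T)$.

*The spherical constraint.* Restore the units. We have shown that $\langle\hat X^2\rangle/N=U/\mu\asymp1/(\varepsilon\sqrt\mu)$ for $T\le c\Omega$. The left side decreases with $\mu$. For $T\le c\varepsilon^{-2}$, the sample-dependent multiplier therefore lies in $[c\varepsilon^{-2},C\varepsilon^{-2}]$ with probability tending to one.

The estimates hold simultaneously on this interval, by a finite-grid argument. Indeed, $S$ is monotone in $\mu$. Also, the symmetrized relative entropy between the path measures at $\mu$ and $\mu'$ is $O(|\mu-\mu'|\sqrt N\,W_2)$. The transport inequality then gives $W_2=O(|\mu-\mu'|\sqrt N)$, so $q$ and $G_n$ are Lipschitz in $\mu$, uniformly in $N$.

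Thus $\Omega\asymp\varepsilon^{-2}$ and $u=\mu/2\asymp\varepsilon^{-2}$. Temperatures and frequencies scale as $\Omega$, the propagator as $\Omega^{-2}$, and $T\sum_nG_n=1-q$ as $\Omega^{-1}$. The entropy bounds and Lemma 7 become (i), (ii) and (iii) for the model (1).

*The exact sphere.* Write its levels as $E_j^{\rm sph}=p_j(p_j+N-2)/2N$, with $0\le p_0\le p_1\le\cdots$. Take $\mu=\varepsilon^{-2}$ in (1). By separation of variables, its levels are $(p_j+2i+N/2)/\varepsilon$ with $i=0,1,\dots$

The inequalities $NU-TS\le E_0\le NU$ at low temperature give $p_0\asymp N/\varepsilon$. Hence
$$
E_j^{\rm sph}-E_0^{\rm sph}\ge c\,(p_j-p_0)/\varepsilon\quad\text{for all }j,
$$
and the reverse inequality holds, with another constant, when $p_j\le CN/\varepsilon$. By Markov's inequality, these levels carry at least half of the Gibbs weight of (1) when $T\le c\varepsilon^{-2}$. It follows that
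$$
\Lambda(C\beta)-O(1)\le\Lambda^{\rm sph}(\beta)\le\Lambda(c\beta),
$$
where the $O(1)$ term does not depend on $N$. Every spectrum satisfies $\Lambda(\beta)\le S(\beta)\le2\Lambda(\beta/2)$, by convexity of $\ln Z$. This transfers both entropy bounds to the exact sphere. ∎
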